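# On the limits of accuracy in functional principal components analysis with independent scores

Claude

*Autonomous unpublished manuscript*

**Summary.** Empirical eigenfunctions computed from $n$ curves have errors of order $n^{-1/2}$, inflated by small spacings among eigenvalues. For Gaussian data neither feature can be avoided. We find how far both can be improved when the curves are fully observed and their principal component scores are independent. The scores are assumed to be positively skewed, to satisfy a Poincaré inequality and to have a lower end point, near which their distribution functions grow like $x^\alpha$ with $0<\alpha<2$. Suppose that the $k$th eigenvalue is of size $k^{-a}$. Then, for $j\le n$ and up to labelling, the minimax root-mean-square error for the $j$th eigenfunction is of exact order $(j/n)^{\min(1/\alpha,\,a/2)}$, with an extra factor $\log^{1/2}(en/j)$ when $a\alpha=2$. The rate is faster than root-$n$, does not involve spacings, and has a phase transition caused by the infinite dimension of the data. The lower bound rests on an information inequality for a model whose Fisher information is infinite.

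*Keywords*: Eigenfunction; Eigenvalue spacing; Independent component analysis; Karhunen–Loève expansion; Minimax lower bound; Non-regular estimation

## 1. Introduction

Most methods for functional data begin by estimating the eigenfunctions $\psi_j$ of a covariance operator. The stochastic expansions of Hall and Hosseini-Nasab (2006) give two main conclusions about the usual estimator $\hat\psi_j$. Its error is of order $n^{-1/2}$, and the spacings of the eigenvalues $\theta_j$ enter the leading term. Those authors illustrated their theory by models with $\theta_j=j^{-2}$, $j^{-4}$ or $j^{-6}$, and with independent scores that were either normal or centred exponential. They found that bands for $\psi_j$ behaved in much the same way under the two distributions. This agrees with their expansions, since for independent scores the limit law of $\hat\psi_j$ does not depend on the score distribution.

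We ask whether the two distributions also permit the same accuracy, and show that they do not. In the three exponential models the minimax error for a fixed eigenfunction is of order $n^{-1}\log^{1/2}n$, $n^{-1}$ and $n^{-1}$ respectively. If the eigenvalues decrease like $j^{-a}$ with $1<a<2$, the order is $n^{-a/2}$. Spacings matter only when ranks are attached to the estimated functions.

Section 2 defines a class of processes whose scores are independent, with unknown and possibly different distributions that each have a sharp end point. It gives one estimator which treats all indices simultaneously. Section 3 shows that its rate is optimal at every index, even if everything except the eigenfunctions is known. Section 4 discusses labelling and returns to the examples. Proofs are in Appendix A.

Limit theory for empirical eigenfunctions goes back to Dauxois *et al.* (1982). For polynomially decreasing, regularly spaced eigenvalues, upper bounds of order $j/n^{1/2}$ were obtained by Hall and Horowitz (2007) and, over a nearly optimal range of $j$, by Jirak and Wahl (2023). Wahl (2022) proved the matching lower bound for Gaussian data. Minimax theory for discretely observed curves has been developed by Bourarach *et al.* (2026), Holzmann and Wilk (2026) and Yan and Yao (2026). None of these rates is faster than $n^{-1/2}$.

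That independence and non-normality identify directions is the basis of independent component analysis; see Comon (1994), Chen and Bickel (2006) and, for functional data, Virta *et al.* (2020). The work closest to our upper bound is that of Auddy and Yuan (2023), who obtained the minimax rate $(d/n)^{1/2}$ in dimension $d$ under moment and kurtosis conditions. The rate $n^{-1/\alpha}$ is classical for finitely many end point parameters (Ibragimov and Has'minskii, 1981; Smith, 1994). End points have been used for source separation by Pham (2000), and for nonparametric regression by Hall and Van Keilegom (2009). The difference here is that the error in a single eigenfunction involves infinitely many end points, almost all of which cannot be located.

## 2. Model and attainable accuracy

### 2.1. Definition of the model

We observe independent copies $X_1,\ldots,X_n$ of the random element of $L_2[0,1]$ given by

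$$X=\eta+\sum_{k\ge1}\theta_k^{1/2}Z_k\psi_k. \tag{2.1}$$

Here $\eta\in L_2[0,1]$, the $\psi_k$ form a complete orthonormal basis, and the $Z_k$ are independent with zero mean and unit variance. Fix $a>1$, $0<\alpha<2$ and $B\ge1$. We assume that $\theta_1\ge\theta_2\ge\ldots$ and

$$B^{-1}k^{-a}\le\theta_k\le Bk^{-a}. \tag{2.2}$$

Ties are allowed. Let $\mathcal P$ be the class of such models in which each $Z_k$ has a density and satisfies the following conditions.

(a) $\operatorname{var}\{g(Z_k)\}\le B\,E\{g'(Z_k)^2\}$ for all locally Lipschitz $g$.

(b) $\kappa_k=E(Z_k^3)\ge B^{-1}$.

(c) For some $z_k$, $Z_k>z_k$ almost surely and $B^{-1}x^\alpha\le P(Z_k\le z_k+x)\le Bx^\alpha$ for $0<x\le1$.

For large $B$ these conditions hold for the standardized gamma distribution with shape $\alpha$. Condition (a) holds for $\alpha\ge1$ because the density is log-concave (Bobkov, 1999). For $\alpha<1$ the hazard rate is at least 1, so the variable is a Lipschitz function of an exponential variable. The centred exponential distribution is the case $\alpha=1$.

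Since eigenvalues may be tied, we separate the task of finding an eigenfunction from that of ranking it. An estimator is a finite or infinite orthonormal sequence $(\tilde\psi_m)$, and its error at $\psi_j$ is

$$\ell_j=\inf_m\,\min\big(\|\tilde\psi_m-\psi_j\|,\ \|\tilde\psi_m+\psi_j\|\big).$$

For $0<x\le1$ define

$$\rho(x)=\begin{cases}x^{1/\alpha}&\text{if }a\alpha>2,\\ x^{1/\alpha}\log^{1/2}(e/x)&\text{if }a\alpha=2,\\ x^{a/2}&\text{if }a\alpha<2,\end{cases} \tag{2.3}$$

and put $\rho(x)=1$ for $x>1$. The letters $C$ and $c$ denote positive constants, depending only on $a$, $\alpha$ and $B$, which may change from line to line.

### 2.2. Upper bound

*Theorem 1.* There is an estimator, depending only on the data and on $(a,\alpha,B)$, such that for every model in $\mathcal P$ and all $n,J\ge1$,

$$P\Big\{\max_{j\le J}\ell_j>C\rho(J/n)\Big\}\le C\exp(-cJ^{1/2}),\qquad E\Big(\max_{j\le J}\ell_j^2\Big)\le C\rho(J/n)^2 .$$

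To interpret the rate, note that for $j\le n$

$$\rho(j/n)^2\asymp\frac1n\sum_{k>j}\frac{\theta_k}{\theta_j}\min\Big(1,\frac kn\Big)^{2/\alpha-1}. \tag{2.4}$$

For independent scores and distinct eigenvalues, the leading term of $\|\hat\psi_j-\psi_j\|^2$ in equation (2.10) of Hall and Hosseini-Nasab (2006) has asymptotic mean

$$\frac1n\sum_{k\ne j}\frac{\theta_j\theta_k}{(\theta_j-\theta_k)^2}.$$

In expression (2.4) the spacings have disappeared, and the $k$th term has acquired a factor which is small for $k$ much less than $n$. When $a\alpha>2$ the sum is dominated by indices comparable with $j$. When $a\alpha<2$ it is dominated by indices comparable with $n$. When $a\alpha=2$ every dyadic block between $j$ and $n$ contributes equally.

The estimator is built from a decreasing sequence of confidence sets. Third moments locate a number of components proportional to $n$, with small but fixed error. Each later stage uses fresh curves, concentrating on those whose estimated scores lie near an end point. These curves reveal how much an estimate of $\psi_k$ is contaminated by components of lower or comparable index. Orthogonality converts this into control of contamination by components of higher index.

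## 3. Lower bounds

Fix eigenvalues satisfying condition (2.2), take $\eta=0$, and fix the score distributions. All of these may be known to the statistician. Let $(\varphi_k)$ be any orthonormal basis. The suprema below are over bases $(\psi_k)$ obtained by an orthogonal transformation of $\varphi_1,\ldots,\varphi_p$, where $p=\lceil C(n+j)\rceil$.

*Theorem 2.* The following statements hold for all $n,j\ge1$ and every estimator.

(a) If the scores are independent and $E(Z_k^4)\le B$ for all $k$, then $\sup E(\ell_j^2)\ge c\min(1,j/n)^a$.

(b) If the scores are independent standardized gamma variables with shape $\alpha\in(0,2)$, then $\sup E(\ell_j^2)\ge c\,\rho(j/n)^2$.

Suppose that $B$ is large enough for $\mathcal P$ to contain the gamma model. Theorems 1 and 2 then give

$$\inf_{(\tilde\psi_m)}\ \sup_{\mathcal P}E(\ell_j^2)\asymp\rho(j/n)^2 \tag{3.1}$$

uniformly in $j$ and $n$. In particular, the first $J$ eigenfunctions can be recovered up to labelling, simultaneously and uniformly over $\mathcal P$, if and only if $J=o(n)$.

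Part (a) limits what any assumption on the shape of independent scores with bounded fourth moments can achieve. The reason is that $n$ curves say nothing about rotations which fix their linear span. Theorem 1 shows that this limit is reached whenever $a\alpha<2$.

The logarithm in part (b) requires more. We must show that each dyadic block in expression (2.4) contributes to the error of one specified eigenfunction. The factor $k^{2/\alpha-1}$ there is caused by the other unknown eigenfunctions, so these must be perturbed as well. The equivariant van Trees inequality of Wahl (2022) does not apply, since rotations move the support of the distribution.

We retain Wahl's idea of integrating by parts over the orthogonal group, but let the direction of rotation depend on the unobserved scores. Scores close to their end points are marked at random. A rotation in the plane of $\psi_j$ and $\psi_k$ is then corrected by rotations in other planes, so that no marked score moves. The unmarked scores have densities with finite Fisher information, and integration by parts becomes possible.

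## 4. Spacings and labelling

The next result shows that a mild spacing condition lets us identify which estimated function belongs to $\theta_j$.

*Theorem 3.* The functions in theorem 1 can be ordered, using the data, so that $E\|\tilde\psi_j-\psi_j\|^2\le C\rho(j/n)^2$ for every model in $\mathcal P$ and every $j$ satisfying

$$\min_{k\ne j}|\theta_k/\theta_j-1|\ge C\big\{(n^{-1}\log n)^{1/2}+j/n\big\}. \tag{4.1}$$

Theorem 2 applies to labelled estimators too. A single estimator of $\psi_j$ can be normalized, at the cost of at most doubling its error, and regarded as a sequence of length 1.

When $\theta_j=j^{-a}$, condition (4.1) holds for $j\le c(n/\log n)^{1/2}$. Table 1 gives the resulting minimax rates for centred exponential scores. With normal scores, the error in each of these models is at least of order $\min(1,j/n^{1/2})$ (Wahl, 2022).

**Table 1.** Order of the minimax root-mean-square error for $\psi_j$ with centred exponential scores†

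| *Model* | $\theta_j$ | *Rate* |
|---|---|---|
| Slow decay | $j^{-a}$, $1<a<2$ | $(j/n)^{a/2}$ |
| (i) | $j^{-2}$ | $(j/n)\log^{1/2}(en/j)$ |
| (ii) | $j^{-4}$ | $j/n$ |
| (iii) | $j^{-6}$ | $j/n$ |

†Models (i)–(iii) have the eigenvalues and scores of Section 5.1 of Hall and Hosseini-Nasab (2006), with the series untruncated and the basis unknown. The rates hold with correct labels for $j\le c(n/\log n)^{1/2}$, and up to labelling for all $j\le n$.

## 5. Conclusions

For Gaussian data, the root-$n$ rate and the first-order effect of spacings belong to the estimation problem. In the class $\mathcal P$ they belong only to the empirical covariance method. The attainable accuracy is given by result (3.1), and depends on the product of the eigenvalue exponent and the end point exponent.

These results concern information rather than computation. Our estimator uses $(a,\alpha,B)$, and we do not claim that it can be computed efficiently. We have assumed that the curves are observed without noise. We have also imposed no smoothness on the eigenfunctions, and the lower bounds need not persist if such restrictions are added.

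## Appendix A: Mathematical details

### A.1. Preliminary results

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We use Schur's test, which states that $\|M\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum. While an auxiliary constant is being chosen, $C$ and $c$ do not depend on it.

Condition (a) extends to products: $\operatorname{var}(F)\le B\,E\|\nabla F\|^2$ for functions $F$ of independent scores. It implies that $P(|F-EF|>x)\le Ce^{-cx}$ when $F$ is 1-Lipschitz (Ledoux, 2001, chapters 3 and 5). Hence each moment of $\sum b_kZ_k$ is bounded uniformly over $\|b\|\le1$. Applying the variance inequality to $(F-EF)^2$ also gives

$$E(F-EF)^4\le C\,E\|\nabla F\|^4. \tag{A.1}$$

*Lemma 1.* Let $\mathbf Z$ have $m$ rows, and independent standardized entries satisfying condition (a).

(a) For square summable $w$ and $x>0$, with probability at least $1-Ce^{-cx}$,
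$$\|\mathbf Z\operatorname{diag}(w)\|\le C\|w\|_2+(Cm^{1/2}+x)\|w\|_\infty .$$

(b) There is $c_0>0$ such that, if $\mathbf Z$ has at most $c_0m$ columns, then with probability at least $1-C\exp(-cm^{1/2})$ we have $\|\mathbf Zb\|\ge c_0m^{1/2}\|b\|$ for all $b$. If condition (a) is replaced by a bound $B$ on fourth moments, this holds with probability at least $3/4$ for $m\ge C$.

*Proof.* By Latała (2005), the expected norm of a matrix with independent centred entries $y_{ik}$ is at most a constant multiple of

$$\max_i\Big(\sum_kEy_{ik}^2\Big)^{1/2}+\max_k\Big(\sum_iEy_{ik}^2\Big)^{1/2}+\Big(\sum_{i,k}Ey_{ik}^4\Big)^{1/4}.$$

This and Lipschitz concentration give part (a).

For a fixed unit vector $b$, the Paley–Zygmund and Hoeffding inequalities give $\|\mathbf Zb\|\ge cm^{1/2}$, except with probability $e^{-cm}$. On the event $\|\mathbf Z\|\le Cm^{1/2}$ it suffices to have this on a net of small fixed mesh. The net has at most $C^r$ points, where $r$ is the number of columns. The event is controlled by part (a) or, under fourth moments, by Latała's bound and Markov's inequality. ∎

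The next lemma is a form of the median-of-means method; compare Depersin (2020).

*Lemma 2.* Let $g(w)$, for $w\in\mathbb R^q$, be a function of at most six independent curves. Suppose that it has finite variance and is a polynomial in $w$ of degree at most 3. Let $t\ge1$ and $m\ge Cqt$. There is a test, based on $m$ curves, which retains the true model with probability at least $1-e^{-qt}$, and such that any two retained models satisfy

$$|E_Pg(w)-E_{P'}g(w)|\le C(qt/m)^{1/2}\{\operatorname{sd}_Pg(w)+\operatorname{sd}_{P'}g(w)\}\quad\text{for all }w.$$

*Proof.* Form $r=\lceil Cqt\rceil$ blocks, each containing $b=\lfloor m/(6r)\rfloor$ sextuples of curves. Retain $P$ if, for every $w$, more than half of the block means $\bar g(w)$ satisfy

$$\{\bar g(w)-E_Pg(w)\}^2\le8b^{-1}\operatorname{var}_Pg(w).$$

For each $w$, two retained models share such a block. This gives the stated inequality.

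Under $P$ a block fails with probability at most $1/8$. Failure means positivity of a polynomial of degree at most 6 in $w$. Any $s\ge q$ such polynomials have at most $(Cs/q)^q$ sign patterns (Warren, 1968), so the failure events have Vapnik–Chervonenkis dimension at most $Cq$. The expected maximal deviation of their frequencies from their probabilities is therefore at most $C(q/r)^{1/2}$ (Vershynin, 2018, theorem 8.3.23). The bounded differences inequality completes the proof. ∎

In Sections A.2–A.4 we may assume that $n$ is large, since $\ell_j\le2$. Selections from confidence sets are made in a universally measurable way. If a confidence set is empty, so are its successors.

### A.2. The initial confidence set

Given an integer $D$, put $\sigma_k=\min(k,D)^{-a/2}$. For two models $P$ and $P'$, and for $k\le D$ and $l\ge1$, define

$$e_{kl}=\langle\psi_k'-\psi_k,\psi_l\rangle,\qquad V_{kl}=e_{kl}\,\sigma_l/\sigma_k,\qquad Y_{kl}=e_{kl}\,\sigma_k/\sigma_l.$$

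We write $V(P,P')$ and $Y(P,P')$ when the pair must be specified. Orthonormality of the $\psi_k'$ gives

$$V_{kl}+Y_{lk}+(VY^{\mathrm T})_{kl}=0,\qquad k,l\le D. \tag{A.2}$$

*Lemma 3.* For each sufficiently small $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds with $D=\lfloor c_\varepsilon n\rfloor$. From $n/3$ curves we can construct $\mathcal C_0\subseteq\mathcal P$, which contains the true model with probability at least $1-C\exp(-c_\varepsilon n^{1/2})$. The components of each member of $\mathcal C_0$ can be renumbered so that, for all $P,P'\in\mathcal C_0$,

$$\begin{gathered}\theta_k\le C\sigma_k^2\quad(k\ge1),\qquad \theta_k\ge c\sigma_k^2,\quad|\theta_k'/\theta_k-1|\le\varepsilon\quad(k\le D),\\ \|V\|\le\varepsilon,\qquad\|Y\|\le\varepsilon.\end{gathered} \tag{A.3}$$

Step 1 below is the randomized range finder of Halko *et al.* (2011). Step 2 follows the robust moment approach of Auddy and Yuan (2023), and step 4 is akin to one tensor power iteration (Anandkumar *et al.*, 2014).

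*Proof.* Let $\delta$ be small. Write $K$ for the covariance operator of $P$, and put $\|u\|_P^2=\langle u,Ku\rangle+D^{-a}\|u\|^2$. Steps 1, 2 and 4 use separate subsamples of size $\lfloor n/9\rfloor$.

*Step 1: reduction of dimension.* Let $m=\lceil C_\delta D\rceil$, where $C_\delta$ is large. We take $c_\varepsilon$ so small that $m/n$ is as small as required below. Let $\mathcal H$ be the span of $m$ independent differences $(X_{2i}-X_{2i-1})/2^{1/2}$, and let $\mathbf Z$ be their matrix of standardized scores.

If $u\perp\mathcal H$ and $u_l=\langle u,\psi_l\rangle$, then $\mathbf Z(\theta_l^{1/2}u_l)_l=0$. Split the columns at $\lfloor c_0m\rfloor$. Apply lemma 1(b) to the first group and lemma 1(a) to the second. With probability at least $1-C\exp(-cm^{1/2})$ this gives

$$\langle u,Ku\rangle\le Cm^{-a}\|u\|^2\le\delta^2D^{-a}\|u\|^2\quad\text{for all }u\perp\mathcal H.$$

Retain only models with this property. If $\Pi_{\mathcal H}$ is the projection on $\mathcal H$, they satisfy

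$$\|K^{1/2}(u-\Pi_{\mathcal H}u)\|\le\delta\|u\|_P\quad\text{for all }u. \tag{A.4}$$

*Step 2: second and third moments.* The third central moment of $X$ is the form $T(u,v,w)=\sum_l\kappa_l\theta_l^{3/2}u_lv_lw_l$. The curve $X^\circ=X_1-(X_2+X_3)/2$ has mean 0, covariance $3K/2$ and third moment $3T/4$. Apply lemma 2 to products of two and of three projections of $X^\circ$ on elements of $\mathcal H$. By inequality (A.4), any two retained models satisfy

$$|\langle u,(K-K')v\rangle|\le C\delta(\|u\|_P\|v\|_P+\|u\|_{P'}\|v\|_{P'})$$

for all $u$ and $v$, and the analogous bound holds for $T-T'$. Taking $u=v$ shows that their norms agree within a factor of 2. Fix a retained model $P^0$, and denote its norm by $\|\cdot\|_*$. For retained $P$ we then have

$$\begin{aligned}|\langle u,(K-K^0)v\rangle|&\le C\delta\|u\|_*\|v\|_*,\\ |(T-T^0)(u,v,w)|&\le C\delta\|u\|_*\|v\|_*\|w\|_*.\end{aligned} \tag{A.5}$$

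*Step 3: matching components.* Suppose that $\theta_k^0\ge B^{-1}D^{-a}$. Put $f_k=\psi_k^0/(\theta_k^0)^{1/2}$ and $W_{kl}=\theta_l^{1/2}\langle f_k,\psi_l\rangle$. Then $\|f_k\|_*\le C$ and $\sum_lW_{kl}^2=1+O(\delta)$.

For a set $A$ of indices, let $v$ be the projection of $f_k$ on the span of $\{\psi_l:l\in A\}$, and let $w=f_k-v$. Both have bounded norm $\|\cdot\|_*$, and

$$T(f_k,v,w)=0,\qquad T^0(f_k,v,w)=\kappa_k^0\langle f_k,K^0v\rangle\langle f_k,K^0w\rangle.$$

Hence, by inequalities (A.5),

$$\Big(\sum_{l\in A}W_{kl}^2\Big)\Big(\sum_{l\notin A}W_{kl}^2\Big)\le C\delta\quad\text{for every }A.$$

Thus every partial sum of the $W_{kl}^2$ is within $O(\delta)$ of 0 or 1. It follows that one index $l$ has $W_{kl}^2=1+O(\delta)$, and that the other squares sum to $O(\delta)$.

Comparing $T(f_k,f_k,f_k)$ with $\kappa_k^0$ shows that $W_{kl}>0$ and $\kappa_l/\kappa_k^0=1+O(\delta)$. Also $\theta_l\ge\theta_k^0W_{kl}^2$, so $v=\psi_l/\theta_l^{1/2}$ has $\|v\|_*\le C$. For this $v$,

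$$\langle f_k,Kv\rangle=W_{kl},\qquad\langle f_k,K^0v\rangle=W_{kl}\,\theta_k^0/\theta_l.$$

Therefore $\theta_l/\theta_k^0=1+O(\delta)$ and $\langle\psi_k^0,\psi_l\rangle=1+O(\delta)$. In particular, different $k$ have different matches $l$.

Renumber the components of $P$ so that $l=k$ for $k\le D$. Interchanging $P$ and $P^0$ in the argument shows that every component of $P$ with eigenvalue above $2BD^{-a}$ has been matched to some $k\le D$. This proves the assertions about eigenvalues in (A.3).

*Step 4: operator norms.* Let $W$ be the matrix with rows $k\le D$. By inequalities (A.5), $\|W\|\le C$. The matrix $(W_{kl}^2-\delta_{kl})$, where $\delta_{kl}$ is the Kronecker delta, has absolute row sums $O(\delta)$ and bounded absolute column sums. Its norm is therefore $O(\delta^{1/2})$, and for $b\in\mathbb R^D$

$$\sum_kb_kT(f_k,f_k,v)=\sum_kb_k\kappa_k\theta_k^{1/2}\langle\psi_k,v\rangle+O(\delta^{1/2}\|b\|\,\|v\|_*). \tag{A.6}$$

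Put $F(x)=\sum_kb_k\langle f_k,x\rangle^2$, and let $X^{\circ\circ}$ be an independent copy of $X^\circ$. The statistic

$$\{F(X^\circ)-F(X^{\circ\circ})\}\langle v,X^\circ\rangle$$

has mean equal to $3/4$ times the left-hand side of equation (A.6). The gradient of $F(X^\circ)$ in the scores has norm at most $C(\sum_kb_k^2\langle f_k,X^\circ\rangle^2)^{1/2}$. So, by inequality (A.1), the statistic has standard deviation at most $C\|b\|\,\|v\|_*$.

Apply lemma 2 with $(b,v)\in\mathbb R^D\times\mathcal H$, and let $\mathcal C_0$ consist of the models which have passed all the tests. Combine equations (A.4) and (A.6) with the agreement of the $\kappa_k$ and $\theta_k$ found in step 3. For $P,P'\in\mathcal C_0$ and all $b$ and $v$ we obtain

$$\Big|\sum_kb_k\sigma_k\langle\psi_k'-\psi_k,v\rangle\Big|\le C\delta^{1/2}\|b\|\,\|v\|_*.$$

Since $\|v\|_*^2\le C\sum_l\sigma_l^2\langle v,\psi_l\rangle^2$, this says that $\|Y\|\le C\delta^{1/2}$.

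For $l>D$ we have $V_{kl}=(\sigma_D/\sigma_k)^2Y_{kl}$. Together with equation (A.2) this gives $\|V\|\le2\|Y\|+\|V\|\,\|Y\|$, and hence $\|V\|\le4\|Y\|$. Take $\delta$ to be a small multiple of $\varepsilon^2$. ∎

### A.3. Refinement by using the end points

We keep the numbering of lemma 3. Put $\gamma=\min(1/\alpha,3a/4)$, so that $1/2<\gamma<a$. For a pair of models in $\mathcal C_0$, let $\Delta_d$ be the norm of the first $d$ rows of $V$. Let $v_d$ and $y_d$ be the norms of the upper left $d\times d$ corners of $V$ and $Y$. Fix $J\le D$.

*Lemma 4.* Let $\varepsilon$ be sufficiently small and $N\le D$. If $v_d\le\mu(d/N)^\gamma$ for $J\le d\le D$, then $\Delta_d+y_d\le C(\mu+\varepsilon)(d/N)^\gamma$ for the same $d$.

*Proof.* Equation (A.2) gives $y_d\le v_d+\varepsilon\Delta_d$. Split the columns at $d_s=\min(2^sd,D)$. Since $V_{kl}=\sigma_k^{-2}Y_{kl}\sigma_l^2$,

$$\Delta_d\le v_d+\sum_{s\ge1:\,d_{s-1}<D}2^{-a(s-1)}y_{d_s}+\varepsilon(d/D)^a.$$

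Let $M$ be the maximum of $\Delta_d(d/N)^{-\gamma}$ over $J\le d\le D$. As $\gamma<a$, we obtain $M\le C(\mu+\varepsilon M)+\varepsilon$. The result follows. ∎

Say that $\mathcal C\subseteq\mathcal C_0$ has *accuracy* $N$ if $\Delta_d\le(d/N)^\gamma$ for all pairs in $\mathcal C$ and all $J\le d\le D$. The set $\mathcal C_0$ has accuracy 1.

*Lemma 5.* There are constants $\varepsilon$ and $C_1$ with the following property. Suppose that $\mathcal C$ has accuracy $N\le D$, and let $t\ge1$. From $C_1Nt$ fresh curves we can construct a subset of $\mathcal C$ with accuracy $2N$. If the true model is in $\mathcal C$, it is retained with probability at least $1-Ce^{-Jt}$.

*Proof.* Choose $\mu$ so that $2C\mu\le2^{-\gamma}$, where $C$ is as in lemma 4, and require that $\varepsilon\le\mu$. Put $\lambda=(d/N)^\gamma$. It suffices to ensure, for each $d\in[J,D]$, that retained pairs satisfy $v_d\le\mu\lambda$.

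If $\lambda\ge\varepsilon/\mu$ this follows from (A.3). Otherwise put $\tau=L\lambda$. We shall choose $L$ large, then $\varepsilon$ so small that $\tau\le L\varepsilon/\mu$ is small, and finally $C_1$ large. Since $d<N$ and $\gamma\alpha\le1$,

$$d/N\le\tau^\alpha. \tag{A.7}$$

*Step 1: locating the end points.* Select $P^0\in\mathcal C$, and put $U_k=\langle\psi_k^0,X\rangle/\sigma_k$ for $k\le d$. For $P\in\mathcal C$ write $V=V(P,P^0)$ and $s_l=\theta_l^{1/2}/\sigma_l$. Under $P$ we have $U_k=A_k+\zeta_k$, where

$$A_k=EU_k+r_kZ_k,\qquad\zeta_k=\sum_lF_{kl}Z_l,$$

$$r_k=(1+V_{kk})s_k\asymp1,\qquad F_{kl}=V_{kl}\,s_l\,I(l\ne k).$$

The matrix $F$ has $d$ rows, and $\|F\|\le C\lambda$. The variable $\zeta_k$ is independent of $A_k$, and its $L_q$-norm is $O(\tau/L)$ for each fixed $q$.

Let $q_k$ be the empirical $\tau^\alpha$-quantile of $U_k$ in the first half of the fresh sample. Retain $P$ only if

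$$\tau^\alpha/2\le P(U_k\le q_k)\le2\tau^\alpha\quad\text{for all }k\le d.$$

By Chernoff's bound and inequality (A.7), the true model passes with probability at least $1-Ce^{-dt}$.

Let $a_k$ be the lower end point of $A_k$. Condition (c) gives $P(U_k\le a_k)\le CE|\zeta_k|^\alpha<\tau^\alpha/2$ for large $L$. Since $P(|\zeta_k|\le\tau)\ge1/2$, it also gives $P(U_k\le a_k+C\tau)>2\tau^\alpha$. Thus every retained model has $0\le q_k-a_k\le C\tau$.

Define $\phi_k(x)=[1+\exp\{(x-q_k)/\tau\}]^{-1}$. Then $|\phi_k'|\le\phi_k/\tau$ and $|\phi_k''|\le\phi_k/\tau^2$. Moreover $\phi_k(x)$ is the probability that $x\le q_k+\tau\omega$, where $\omega$ is a standard logistic variable. Condition (c) and Chebyshev's inequality show that $|z_k|\le C$. Conditioning on $\omega$, we find that for every real $y$

$$E\{(1+Z_k^2)\,\phi_k(A_k+y)\}\le C(\tau+|y|)^\alpha(1+y^2). \tag{A.8}$$

Let $S$ be a linear combination of the scores with bounded variance. Condition on all scores except $Z_k$, and use Hölder's inequality. This gives

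$$E\{(1+S^2)\,\phi_k(U_k)\}\le C\tau^\alpha. \tag{A.9}$$

Put $\beta_k=E\phi_k'(U_k)$. Then $|\beta_k|\asymp\tau^{\alpha-1}$. The upper bound follows from inequality (A.9). For the lower bound, note that $\phi_k'<0$ and restrict to the event where $A_k\le a_k+\tau$ and $|\zeta_k|\le\tau$.

*Step 2: means.* Let $H_{kl}=E\{\phi_k(U_k)Z_l\}$. Inequality (A.9) gives $|H_{kk}|\le C\tau^\alpha$. For $l\ne k$, expand $\phi_k(U_k)$ and $\phi_k'(U_k)$ about $U_k-F_{kl}Z_l$, which is independent of $Z_l$. Bounding the integral remainders by inequality (A.8), we obtain

$$H_{kl}=\beta_kF_{kl}+O(\tau^{\alpha-2}F_{kl}^2).$$

All row and column sums of $(F_{kl}^2)$ are at most $\|F\|^2$. Therefore, by Schur's test,

$$\operatorname{diag}(\beta)^{-1}H=F+\Lambda+\Xi,$$

where $\Lambda$ vanishes off the diagonal, $\|\Lambda\|\le C\tau$ and $\|\Xi\|\le C\lambda/L$.

Let $G$ be the $d\times d$ matrix with entries $\operatorname{cov}\{\phi_k(U_k),U_l\}$. Then $G=H(R+F)^{\mathrm T}$, where $R_{kl}=r_k\delta_{kl}$. In particular $\|G\|\le C\tau^\alpha$.

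Write $M^\flat$ for the upper left $d\times d$ corner of a matrix $M$, with its diagonal set to zero. Note that $\|M^\flat\|\le2\|M\|$. By (A.3), $s_lr_l=(s_l^0)^2\{1+O(\varepsilon)\}$. It follows that

$$\big\|\{\operatorname{diag}(\beta)^{-1}G\}^\flat-V^\flat\operatorname{diag}(s_1^0,\ldots,s_d^0)^2\big\|\le C\lambda(\varepsilon+\tau+L^{-1}). \tag{A.10}$$

*Step 3: variances.* For unit vectors $b,w\in\mathbb R^d$, let $\Phi$ and $S$ be the centred versions of $\sum_kw_k\phi_k(U_k)$ and $\sum_kb_kU_k$. Put $\Phi_l=\Phi-w_l\phi_l(U_l)$ for $l\le d$, and $\Phi_l=\Phi$ for $l>d$. The derivative of $\Phi_l$ with respect to $Z_l$ is $\sum_kw_k\phi_k'(U_k)F_{kl}$.

We use the Efron–Stein inequality. In its $l$th term, bound the contribution of $w_l\phi_l(U_l)S$ by its second moment, and that of $\Phi_lS$ by condition (a). This gives

$$\operatorname{var}(\Phi S)\le C\sum_kw_k^2E\{\phi_k(U_k)^2S^2\}+C\|F\|^2\sum_kw_k^2E\{\phi_k'(U_k)^2S^2\}+C\sup_lE(\Phi_l^2).$$

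By inequality (A.9), the first two terms total at most $C(\tau^\alpha+\lambda^2\tau^{\alpha-2})\le C\tau^\alpha$. The same calculation with $S$ replaced by 1 has no third term, and shows that $E(\Phi^2)\le C\tau^\alpha$. Hence the third term is also $O(\tau^\alpha)$. The statistic

$$\tfrac12\{\Phi(X_1)-\Phi(X_2)\}\{S(X_1)-S(X_2)\}$$

does not involve the centring constants. It has mean $w^{\mathrm T}Gb$ and variance at most $C\tau^\alpha$.

*Step 4: comparing retained models.* Using the second half of the fresh sample, apply lemma 2 to this statistic, which is bilinear in $(w,b)$, and to $\sum_kw_k\phi_k'(U_k)$. By inequalities (A.7) and (A.9), any two retained models satisfy

$$\|G-G'\|\le CC_1^{-1/2}\tau^\alpha,\qquad\max_k|\beta_k-\beta_k'|\le CC_1^{-1/2}\tau^{\alpha-1}.$$

Put $V'=V(P',P^0)$. Inequality (A.10) now gives

$$\|(V-V')^\flat\|\le C\lambda(\varepsilon+\tau+L^{-1}+LC_1^{-1/2}).$$

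Since $V_{kk}=Y_{kk}$, equation (A.2) bounds the first $d$ diagonal entries of $V$ and $V'$ by $\varepsilon\lambda$. Finally, the definitions give

$$V(P,P')_{kl}=V_{kl}-V'_{kl}-\{V'\,Y(P',P)^{\mathrm T}\}_{kl},\qquad k,l\le d,$$

and the last matrix has norm at most $\varepsilon\lambda$. So the pair $(P,P')$ satisfies

$$v_d\le C\lambda(\varepsilon+L\varepsilon/\mu+L^{-1}+LC_1^{-1/2}).$$

This is at most $\mu\lambda$ when the constants are chosen in the stated order. We use the same fresh sample for every $d$, and sum the error probabilities $Ce^{-dt}$ over $d\ge J$. ∎

### A.4. Proofs of theorems 1 and 3

*Proof of theorem 1.* Fix $\varepsilon$ and $C_1$ as in lemma 5. Let $N_*=2^r$ be the largest power of 2 not exceeding $\min\{D,n/(6C_1)\}$. Then $N_*\asymp D\asymp n$.

For each $J\le D$, start from $\mathcal C_0$ and apply lemma 5 with $N=2^{-t}N_*$, for $t=r,r-1,\ldots,1$. This uses at most $C_1N_*\sum_tt2^{-t}\le n/3$ curves, and the same curves serve for all $J$. The resulting set $\mathcal C_J$ has accuracy $N_*$. Given that the true model is in $\mathcal C_0$, it is in $\mathcal C_J$ except with probability $Ce^{-J}$.

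Take a pair in $\mathcal C_J$ and $k\le J$. For $l\le J$ use $e_{kl}^2=V_{kl}Y_{kl}$. For $l>J$ use $e_{kl}=Y_{kl}\sigma_l/\sigma_k$, and split these indices into dyadic blocks up to $D$. Lemma 4, with $\mu=1$, gives

$$\|\psi_k'-\psi_k\|^2\le C\sum_{s\ge0:\,2^sJ\le2D}2^{-as}(2^sJ/n)^{2\gamma}+C(J/n)^a\le C\rho(J/n)^2. \tag{A.11}$$

The last step holds because $\gamma=1/\alpha$ when $a\alpha\ge2$, whereas $2\gamma>a$ when $a\alpha<2$.

Let $\hat J$ be the least $J$ for which $\bigcap_{J\le J'\le D}\mathcal C_{J'}$ is non-empty. Our estimator consists of the eigenfunctions of a member of this intersection. If there is no such $J$, use a fixed basis.

For each $J\le D$, the true model lies in that intersection except with probability $Ce^{-J}+C\exp(-cn^{1/2})$. When it does, $\hat J\le J$ and inequality (A.11) applies to the true and estimated models.

By (A.3), a component with original index at most $J\le cn$ has new index at most $CJ\le D$. This proves the first assertion for $J\le cn$, and for larger $J$ it is trivial. For the second assertion, apply the first with $J$ replaced by $J,2J,3J,\ldots$, and use $\rho(sx)\le s^C\rho(x)$ for $s\ge1$. ∎

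*Proof of theorem 3.* Only $j\le cn$ requires an argument. Take $J=\lceil C\log n\rceil$, so that the exceptional probability above is $O\{\rho(1/n)^2\}$. Off the exceptional event, in the new numbering and for $k\le D$,

$$|\langle\tilde\psi_k,K\tilde\psi_k\rangle-\theta_k|=\Big|\sum_{l\ne k}(\theta_l-\theta_k)e_{kl}^2\Big|\le C\theta_k\big(\Delta_k^2+\|\tilde\psi_k-\psi_k\|^2\big)\le C\theta_k\max(k,J)/n.$$

Here we used $2\gamma>1$ and $\rho(x)^2\le Cx$.

From the unused third of the sample, compute $\tilde\theta_k$ as the median of $\lceil C\log n\rceil$ block means of $\frac12\langle\tilde\psi_k,X_1-X_2\rangle^2$. Except with probability $O\{\rho(1/n)^2\}$,

$$|\tilde\theta_k/\theta_k-1|\le C\{(n^{-1}\log n)^{1/2}+k/n\}\quad\text{for all }k\le D.$$

Order $\tilde\psi_1,\ldots,\tilde\psi_D$ by decreasing $\tilde\theta_k$. For a large constant $C'$, components with new index above $C'j$ have $\tilde\theta_k$ below half the $j$th true eigenvalue. The components with new index at most $C'j$ include the original first $j$. By condition (4.1), each of them is placed on the correct side of the $j$th. The $j$th label is therefore correct, and theorem 1 completes the proof. ∎

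### A.5. Proof of theorem 2

Let $\mathbf U$ be uniformly distributed on the orthogonal group of $\mathbb R^p$, independently of the scores. Take its columns to be the coordinates of $\psi_1,\ldots,\psi_p$ in the basis $\varphi_1,\ldots,\varphi_p$. It suffices to bound the Bayes risk $\mathcal R=E(\ell_j^2)$.

Scores with index above $p$ are independent of everything else, and we condition on them. The remaining data are $\mathbf x=(\mathbf U\xi_i)_{i\le n}$, where

$$\xi_i=\Theta^{1/2}Z_i,\qquad Z_i=(Z_{i1},\ldots,Z_{ip})^{\mathrm T},\qquad\Theta=\operatorname{diag}(\theta_1,\ldots,\theta_p).$$

*Proof of part (a).* Let $r\le1$ be the distance of the $j$th coordinate vector from the span of the $\xi_i$. Let $\mathbf R$ be a rotation, depending only on the scores, which fixes this span and turns the residual of that vector through the angle $\pi/3$. Replacing $\mathbf U$ by $\mathbf{UR}$ changes neither the data nor the joint law of basis and scores. It moves $\psi_j$ a distance $r$.

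Distinct members of $\{\pm\tilde\psi_m\}$ are at least $2^{1/2}$ apart. The two losses therefore sum to at least $\min(r,2^{1/2}-r)\ge0.4r$, and so $\mathcal R\ge cE(r^2)$.

Write $\mathbf z_k=(Z_{ik})_{i\le n}$. Then

$$r^2=\min_{b\in\mathbb R^n}\Big\{(1-\theta_j^{1/2}\mathbf z_j^{\mathrm T}b)^2+\sum_{k\le p,\,k\ne j}\theta_k(\mathbf z_k^{\mathrm T}b)^2\Big\}.$$

By Markov's inequality and lemma 1(b), with probability at least $1/2$ we have $\|\mathbf z_j\|^2\le4n$, and the sum is at least $cp\,\theta_p\|b\|^2$ for all $b$. On this event

$$r^2\ge\min_y\{(1-y)^2+c(\theta_p/\theta_j)y^2\}\ge c\min(1,j/n)^a.\qquad∎$$

*Proof of part (b).* By part (a) we may assume that $a\alpha\ge2$ and that $j/n$ is less than a small constant. Put $\nu=1/\alpha-1/2>0$. Since $a>1$ and $a\ge2/\alpha$,

$$a>1+\nu. \tag{A.12}$$

We shall choose a large integer $Q$, then a much larger integer $k_1$, and then a small $\epsilon>0$. Fix $d$ with $2k_1j\le d\le n$, and let $\mathbf Z$ be the $n\times d$ matrix of the first $d$ scores.

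*Step 1: marks.* Write $Z_{ik}=(\Gamma_{ik}-\alpha)/\alpha^{1/2}$, where $\Gamma_{ik}$ has the gamma distribution. Put $\tau_k=(\epsilon k/n)^{1/\alpha}$. Given the scores, mark the entries $(i,k)$ independently, with probabilities $\tau_k^4/(\Gamma_{ik}^4+\tau_k^4)$.

Let $I_k$ be the set of marked rows in column $k$. It is independent of the other columns, and $|I_k|$ is binomial with mean at most $Cn\tau_k^\alpha=C\epsilon k$. The event

$$\mathcal G=\{|I_k|<k/k_1\text{ for all }k\le d\}$$

fails with probability at most $\sum_k(C\epsilon k_1)^{\lceil k/k_1\rceil}$, which tends to 0 with $\epsilon$. On $\mathcal G$ the columns $k\le k_1$ have no marks.

Given the marks, the entries remain independent. An unmarked $\Gamma_{ik}$ has density

$$\pi_k(y)\propto y^{\alpha-1}e^{-y}\,\frac{y^4}{y^4+\tau_k^4},\qquad y>0.$$

*Step 2: a rotation which fixes the marked scores.* Let $x=(x_{kl})$ be indexed by the pairs with $k_1\le k\le d$ and $l\le k/Q$. For these pairs put

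$$M_{kl}=(k/d)^\nu x_{kl},\qquad M_{lk}=-(\theta_k/\theta_l)M_{kl},$$

and let all other entries of the $p\times p$ matrix $M$ vanish. Then $A=\Theta^{1/2}M\Theta^{-1/2}$ is antisymmetric, and $\|A\|_F\le2^{1/2}\|x\|$.

Under the rotation $\xi_i\mapsto\exp(sA)\xi_i$, the score $Z_{ik}$ has velocity $v_{ik}=(MZ_i)_k$ at $s=0$. With undefined entries of $x$ read as zero,

$$(d/k)^\nu v_{ik}=\sum_{l\le k/Q}x_{kl}Z_{il}-\sum_{Qk\le l\le d}w_{kl}\,x_{lk}Z_{il},\qquad w_{kl}=\frac{\theta_l}{\theta_k}\Big(\frac lk\Big)^\nu. \tag{A.13}$$

The vector $w_k=(w_{kl})_{l\ge Qk}$ satisfies $\|w_k\|_\infty\le CQ^{\nu-a}$ and $\|w_k\|_2\le C(Qk)^{1/2}Q^{\nu-a}$.

Let $\mathcal L=\mathcal L(\mathbf Z)$ map $x$ to the values of expression (A.13) at the marked entries, each multiplied by $(Q/k)^{1/2}$. For fixed marks, $\mathcal L$ is linear in $\mathbf Z$. The two sums give $\mathcal L=\mathcal L_0-\mathcal L_1$. The map $\mathcal L_0$ is block diagonal when $x$ is grouped by rows, and $\mathcal L_1$ is block diagonal when $x$ is grouped by columns. Their $k$th blocks are

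$$(Q/k)^{1/2}(Z_{il})_{i\in I_k,\ l\le k/Q}\qquad\text{and}\qquad(Q/k)^{1/2}(w_{kl}Z_{il})_{i\in I_k,\ Qk\le l\le d}.$$

Neither block involves column $k$. So for each $k>k_1$ we may condition on $I_k$, with $|I_k|<k/k_1$, and apply lemma 1. Except with probability $C\exp\{-c(k/Q)^{1/2}\}$, the first block has full row rank and least singular value at least $c_0/2$, and the second has norm at most $CQ^{1+\nu-a}$.

By inequality (A.12) we can choose $Q$ so that the latter bound is at most $c_0/16$. We then choose $k_1$ so that the exceptional probabilities have a small sum.

Let $u$ be the unit vector corresponding to the coordinate $x_{dj}$. We have $E\|\mathcal L_0u\|^2\le CQ\epsilon$. Thus, for small $\epsilon$, there is probability at least $2/3$ that $\mathcal G$ holds together with

$$s(\mathbf Z):=\inf_{\|y\|=1}\|\mathcal L^{\mathrm T}y\|\ge c_0/4,\qquad\|\mathcal Lu\|\le c_0/8. \tag{A.14}$$

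The constants $Q$, $k_1$ and $\epsilon$ are now fixed, and do not depend on $d$, $j$ or $n$.

Let $\Pi$ be the orthogonal projection on the kernel of $\mathcal L$. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to 0 below $c_0/8$ and to 1 above $c_0/4$. We choose

$$x=I(\mathcal G)\,\chi\{s(\mathbf Z)\}\,\Pi u,$$

with $x=u$ if there are no marks. Then $\|x\|\le1$, $x_{dj}\ge0$, and $v_{ik}=0$ at every marked entry. On the event (A.14),

$$x_{dj}=1-\|u-\Pi u\|^2\ge1-\|\mathcal Lu\|^2/s(\mathbf Z)^2\ge3/4.$$

Consequently

$$E(A_{dj})\ge\tfrac12(\theta_d/\theta_j)^{1/2}. \tag{A.15}$$

*Step 3: regularity of the velocity.* Fix marks satisfying $\mathcal G$. In a direction $\mathbf H$, the derivative of $s$ is at most $\|\mathcal L(\mathbf H)\|$ in absolute value. The derivative of

$$\Pi=I-\mathcal L^{\mathrm T}(\mathcal L\mathcal L^{\mathrm T})^{-1}\mathcal L$$

has norm at most $2\|\mathcal L(\mathbf H)\|/s(\mathbf Z)$. Hence $x$ is a Lipschitz function of $\mathbf Z$, and its directional derivative has norm at most $C\|\mathcal L(\mathbf H)\|$.

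Let $\mathbf H$ have independent standard normal entries. By lemma 1(a), the $k$th blocks of $\mathcal L_0(\mathbf H)$ and $\mathcal L_1(\mathbf H)$ have norms above $C+y$ with probability at most $C\exp(-cyk^{1/2})$. Summing over $k$ shows that $E\|\mathcal L(\mathbf H)\|^2\le C$. The mean square of the derivative in the direction $\mathbf H$ is the sum of squared partial derivatives. Therefore

$$\sum_{i,l}\|\partial x/\partial Z_{il}\|^2\le C\quad\text{almost everywhere}.$$

The array (A.13) is $\mathbf Z$ times a matrix which is linear in $x$ and has Frobenius norm at most $C\|x\|$. Since $d\le n$, we have $E\|\mathbf Z\|^2\le Cn$. Writing $\nabla$ for the gradient in $\mathbf Z$ with the marks held fixed, we conclude that

$$E\sum_{i,k}(d/k)^{2\nu}\big(v_{ik}^2+\|\nabla v_{ik}\|^2\big)\le C\,E(n+\|\mathbf Z\|^2)\le Cn. \tag{A.16}$$

*Step 4: the information bound.* Condition on the marks and on the marked values. Index the unmarked entries by $\iota=(i,k)$, and let $f_\iota$ be the conditional density of $Z_\iota$. Define

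$$\mathcal S=-\sum_\iota\frac{\partial_\iota(f_\iota v_\iota)}{f_\iota}.$$

Both $f_\iota$ and its derivative vanish at the end point. For bounded smooth $g$ with bounded gradient, integration by parts gives the standard divergence identities

$$E(g\mathcal S)=E\sum_\iota v_\iota\,\partial_\iota g, \tag{A.17}$$

$$E(\mathcal S^2)=E\sum_{\iota,\iota'}\partial_\iota v_{\iota'}\,\partial_{\iota'}v_\iota-E\sum_\iota v_\iota^2(\log f_\iota)''. \tag{A.18}$$

The second is obtained first for smooth velocities. It extends to ours by mollification, since $v$ is locally Lipschitz and both $v$ and $\nabla v$ have polynomial growth.

The first sum in equation (A.18) is at most $\sum_\iota\|\nabla v_\iota\|^2$. For the second we use $|(\log\pi_k)''(y)|\le Cy^{-2}$ and the inequality

$$\int_0^\infty g^2y^{-2}\pi_k\le C\tau_k^{\alpha-2}\int_0^\infty(g^2+g'^2)\,\pi_k, \tag{A.19}$$

valid for locally Lipschitz $g$.

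To prove inequality (A.19), we need consider only $0<y\le1$, where $\pi_k(y)\asymp y^{\alpha-1}\min(1,y/\tau_k)^4$. Since $\alpha<2$,

$$\int_0^ys^{-2}\pi_k(s)\,ds\le C\tau_k^{\alpha-2}\min(1,y/\tau_k)^{\alpha+2},\qquad\int_y^1\frac{ds}{\pi_k(s)}\le C\max(1,\tau_k/y)^{\alpha+2}.$$

The weighted Hardy inequality (Muckenhoupt, 1972) bounds $\int_0^1\{g-g(1)\}^2y^{-2}\pi_k$ by $\int_0^1g'^2\pi_k$, multiplied by four times the supremum over $y$ of the product of these two integrals. That supremum is $O(\tau_k^{\alpha-2})$. Also $g(1)^2\le C\int_1^2(g^2+g'^2)\pi_k$. Inequality (A.19) follows.

Apply inequality (A.19) to $v_\iota$ as a function of its own coordinate, and then remove the conditioning. Since $\tau_k^{\alpha-2}\asymp(n/k)^{2\nu}\ge1$, inequality (A.16) gives

$$E(\mathcal S^2)\le Cn(n/d)^{2\nu}. \tag{A.20}$$

*Step 5: the risk.* Let $\chi_1$ be smooth with values in $[0,1]$, equal to 0 below 0.8 and to 1 above 0.9. For $t\in\mathbb R^p$ put $h(t)=t_d\,\chi_1(t_j)$. Define

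$$g_d(\mathbf x,\mathbf U)=\sum_th(t),$$

where $t$ runs over the vectors $(\langle\pm\tilde\psi_m,\psi_k\rangle)_{k\le p}$. By Bessel's inequality, at most one of these has $t_j>0.8$, and it corresponds to the member of $\{\pm\tilde\psi_m\}$ nearest to $\psi_j$. Thus $g_d$ is bounded, and is smooth in $\mathbf U$ with bounded derivatives. Moreover

$$\sum_{j<d\le n}g_d^2\le\ell_j^2. \tag{A.21}$$

For fixed antisymmetric $A$, invariance of the distribution of $\mathbf U$ gives

$$\int g_d(\mathbf Ue^{sA}\xi,\mathbf U)\,d\mathbf U=\int g_d(\mathbf U\xi,\mathbf Ue^{-sA})\,d\mathbf U.$$

On the right-hand side the data are fixed, and each $t$ is replaced by $e^{sA}t$. Differentiate at $s=0$, and apply equation (A.17) to the average of $g_d$ over $\mathbf U$. Since the marked scores have zero velocity, we obtain

$$E(g_d\,\mathcal S)=E(\dot g_d),\qquad\dot g_d=\sum_t\nabla h(t)^{\mathrm T}At.$$

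This derivation assumes that $g_d$ is smooth in $\mathbf x$. In general, convolve $g_d$ in $\mathbf x$ with a smooth kernel and let the bandwidth tend to 0. The identity persists by dominated convergence, because $\mathbf x$ has a density given $\mathbf U$.

If $\ell_j\le0.4$, the nearest vector has $t_j>0.9$, and $\dot g_d=(At)_d$ differs from $A_{dj}$ by at most $\|A\|\ell_j$. If $\ell_j>0.4$, both $\dot g_d$ and $A_{dj}$ are bounded. In either case $|\dot g_d-A_{dj}|\le C\ell_j$. Inequalities (A.15) and (A.20), with the Cauchy–Schwarz inequality, now give

$$(j/d)^a\le Cn(n/d)^{2\nu}E(g_d^2)+C\mathcal R.$$

Multiply by $n^{-1}(d/n)^{2\nu}$, which is at most $n^{-1}$, and sum over $d$. By inequality (A.21),

$$\mathcal R\ge\frac cn\sum_{2k_1j\le d\le n}\Big(\frac jd\Big)^a\Big(\frac dn\Big)^{2/\alpha-1}.$$

If $a\alpha>2$, the terms with $d\le4k_1j$ contribute at least $c(j/n)^{2/\alpha}$. If $a\alpha=2$, the right-hand side equals $c(j/n)^a\sum_dd^{-1}$, which is at least $c(j/n)^a\log(en/j)$. ∎
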